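\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\newcommand{\opt}{c_{OPT}}

\title{When Competition Cannot Help: The $4/3$ Price of Anarchy\\ Survives Repeated Play in Multi-Commodity Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Autonomous vehicles that make the same trip every day can take turns on slow routes, and their planners can answer disobedience with congestion. Geffner, Karpas and Tennenholtz showed that, with enough competing planners, this sustains the optimal flow in Pigou's network. They conjectured that the same holds in every multi-commodity network. We show that, in the worst case, it gives no improvement over selfish routing at all. In our model each car has a fixed origin and destination, routes are simple paths, and there are no payments. For every $\varepsilon>0$, we construct a network with affine costs and Price of Anarchy at least $4/3-\varepsilon$ in which every individually rational strategy profile plays the selfish equilibrium in every stage. This holds for any number of planners and any punishments, and $4/3$ is the largest Price of Anarchy that affine costs allow. We also show that it is NP-hard to distinguish affine networks in which planners can sustain a flow within $1+\varepsilon$ of optimal from those in which they cannot beat $4/3-\varepsilon$.
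\end{abstract}

\section{Introduction}

When travel times are affine in the load, selfish route choice can cost $4/3$ times as much as the optimal assignment, and never more~\cite{RT}. Autonomous vehicles suggest a way to recover this loss without tolls. A planner can rotate its cars between fast and slow routes, so that each gets the average travel time. If some cars ignore their instructions, the planners can congest the network for a few days. How much of the Price of Anarchy can such schemes remove?

Geffner, Karpas and Tennenholtz~\cite{GKT} model this as a repeated game between competing planners, and ask for four properties.
\begin{itemize}
\item[(1)] \textbf{Individual rationality:} Cars do not gain by disobeying their planner.
\item[(2)] \textbf{Resilience to competition:} No planner gains by changing its strategy.
\item[(3)] \textbf{Optimality:} The total cost converges to the optimum.
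\item[(4)] \textbf{No collective punishments:} No planner passes up an action that would help all planners at once.
\end{itemize}
They obtain all four in Pigou's network when the planners are small, and conjecture that small planners suffice in every multi-commodity network. This would mean that competing fleets can remove the entire loss. We show that, in the worst case, they remove none of it, and that property (1) alone is responsible.

The basic obstacle is easy to see. Suppose that a road costs $x$ when its load is $x$. A mass $\frac34$ of cars must use it, while a mass $\frac14$ may instead take a detour of constant cost $\frac54$. Each of the latter cars can guarantee a cost of at most $1$ by staying on the road. If a mass $\delta$ of them takes the detour, together they pay
$$\left(\tfrac14-\delta\right)(1-\delta)+\tfrac54\delta=\tfrac14+\delta^2 .$$
Hence they accept no rotation with $\delta>0$. The total cost stays at $1$, although the optimum is $\frac78$.

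This example loses a factor $\frac87$, and there is a natural reason to expect that the full factor $\frac43$ is out of reach. To approach $\frac43$, detours must be almost free and the optimum must halve the load on congested roads. Moreover, congestion is symmetric: if one car slows down another, the second slows down the first. The cars that leave a road therefore relieve each other, and it seems that they should be willing to take turns.

Our construction breaks this symmetry by nesting short trips inside long ones. When a long trip takes its detour, it leaves the part of the road that the short trips use, and so it helps them. When a short trip takes its detour, it only moves between two equally long pieces of the long trip's route. The long trip can thus be neither rewarded nor punished, so it refuses its detour. The next trips in the hierarchy are then in the same position, and cooperation unravels completely. Nevertheless, if all trips took their detours, the total cost would drop by almost a quarter.

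The construction also works as an amplifier. If the longest trip can be offered a modest benefit elsewhere, a nearly optimal flow becomes sustainable. We use this to show that it is NP-hard to tell whether planners can remove almost all of the loss or almost none of it.

\subsection{Related Work}

The closest work is~\cite{GKT}, whose model we use. Its impossibility result concerns Pigou's network with too little competition and relies on property (4). We borrow its idea of adding up the individual rationality constraints of many groups of cars. Competing route mediators are also studied by Jamr\'oz~\cite{J} and by Wang and Anastasopoulos~\cite{WA}, the latter in a one-shot model with one origin and destination. Repeated congestion games are studied in~\cite{ST}. Turn-taking in route choice has been observed experimentally~\cite{HSSH} and implemented with artificial currencies~\cite{SPAH}. Hoffmann et al.~\cite{HBJK} rotate the drivers of each origin-destination pair so that they share that pair's optimal travel time equally. Our result limits any such rotation when drivers care only about travel time and remain free to choose their routes.

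Transportation research has also asked whether the selfish equilibrium admits a Pareto improvement~\cite{HA,M,LY}. A negative answer does not rule out cooperation in a repeated game. For instance, cars with a single route can block a Pareto improvement, but they cannot defect. Also, folk theorems~\cite{FM} may use threats that are harsher than the selfish equilibrium, and we must exclude all of them. Classical anti-folk theorems for large games~\cite{G,S} rest on individual deviations being hard to observe, whereas our argument applies even if every car is monitored.

The factor $4/3$ is a known hardness threshold for network design~\cite{R06} and for signaling in routing games~\cite{BCKS}. Computing equilibria of general repeated games is also hard~\cite{BCIKMP}. Our reduction uses a chain of variable gadgets in the style of Even, Itai and Shamir~\cite{EIS}. To our knowledge, no earlier work shows that individual rationality alone can force the full Price of Anarchy in repeated routing.

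\section{Model}

\subsection{Multi-Commodity Flow Networks}

A network consists of a directed graph, possibly with parallel edges, a non-decreasing cost function $c_e$ for each edge $e$, and finitely many commodities. Each commodity $k$ has a source, a sink and a demand $r_k>0$. As in~\cite{RT}, its \emph{routes} are the simple directed paths from its source to its sink. The network is \emph{affine} if $c_e(x)=a_ex+b_e$ with $a_e,b_e\ge0$. We do not normalize the total demand to $1$, since this only rescales the slopes.

A flow $f$ divides each demand among its routes. We write $f_e$ for the load on $e$. A route costs the sum of $c_e(f_e)$ over its edges, and $\bar c_k(f)$ denotes the average cost of the cars of commodity $k$. The total cost is $c(f)=\sum_e f_ec_e(f_e)$, and its minimum is $\opt$.

A flow $g$ is a \emph{Wardrop flow} if every car uses a cheapest route of its commodity. All Wardrop flows have the same total cost, and $c(g)/\opt$ is the Price of Anarchy. Roughgarden and Tardos~\cite{RT} proved that, in every affine network,
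\begin{equation}\label{eq:rt}
c(g)\le\tfrac43\,\opt .
\end{equation}

\subsection{Routing Games with Multiple Planners}

There are $N$ planners, and planner $i$ controls a fraction $\alpha_i>0$ of each commodity, where $\sum_i\alpha_i=1$. A car belongs to the same commodity throughout the game. In each stage, the planners simultaneously recommend routes to their cars, the cars drive, and the resulting flow becomes public. Recommendations may be random and may depend on the history. There are no payments.

In a \emph{defection}, a positive-measure set of cars of one planner chooses its own routes, based on past flows and on its past and current recommendations. The cost of a set of cars is the expected discounted sum of its average stage costs, with discount factor $\lambda\in(0,1)$. The cost of a planner is the cost of the set of all its cars. When we speak of the flow that a profile plays, we mean the flow when nobody deviates.

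\subsection{Desiderata}

The four properties of a strategy profile are as follows.\footnote{We follow the verbal definitions in~\cite{GKT}; the displayed inequalities there are oriented as for payoffs. Their formal version of (4) also quantifies over later stages. Our results hold for either version.}
\begin{itemize}
\item[(1)] \textbf{Individual rationality:} For every history and every defection, there is $\lambda_0<1$ such that, for all $\lambda>\lambda_0$, the defection does not lower the cost of the defecting cars.
\item[(2)] \textbf{Resilience to competition:} The same holds for every change of strategy by one planner and that planner's cost.
\item[(3)] \textbf{Optimality:} After every history, the expected total stage cost converges to $\opt$.
\item[(4)] \textbf{No collective punishments:} At no history can one planner change its recommendations for the coming stage so that the expected cost of every planner in that stage strictly decreases.
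\end{itemize}

\section{Main Results}

Our main result gives networks that are almost as inefficient as \eqref{eq:rt} allows and in which repetition adds no new outcome.

\begin{theorem}\label{thm:main}
For every integer $n\ge5$ there is an affine network $H_n$, with at most two routes per commodity, and a Wardrop flow $g$ of $H_n$ such that:
\begin{itemize}
\item[(a)] $c(g)\ge\frac43\cdot\frac{n}{n+4}\cdot\opt$.
\item[(b)] For any number of planners and any shares, every individually rational strategy profile plays $g$ in every stage with probability one.
\item[(c)] If $\alpha_i\le\frac1{2n+1}$ for all $i$, then always recommending $g$ satisfies (1), (2) and (4).
\end{itemize}
\end{theorem}

Part (c) shows that part (b) is not vacuous. With enough competition, stable profiles exist, but all of them reproduce selfish routing. Conjecture~1(a) of~\cite{GKT} asserts that (1)--(4) can be achieved in every multi-commodity network whose Wardrop flows are suboptimal, provided that all shares are small enough. It fails even in approximate form.

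\begin{corollary}
Conjecture~1(a) of~\cite{GKT} is false. For every $\varepsilon>0$, it remains false for affine networks if (2) and (4) are dropped and (3) only asks for a limiting cost of at most $(\frac43-\varepsilon)\opt$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $n$ so large that $\frac{4n}{3(n+4)}>\max\{1,\frac43-\varepsilon\}$.
\end{proof}

The network $H_n$ is a two-way road, and we use the fact that a route does not visit a junction twice. Appendix~\ref{app:acyclic} gives an acyclic version, for which the conclusion of (b) holds for all profiles that satisfy (1) and (4).

One might still hope to recognize the networks in which planners can help. Our second result shows that this is intractable.

\begin{theorem}\label{thm:hard}
Fix $\varepsilon\in(0,\frac16)$. Given an affine network and a number of planners with equal shares, it is NP-hard to distinguish between the following cases.
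\begin{itemize}
\item[(a)] Some profile satisfies (1) and (2), with a single $\lambda_0$ for all histories and deviations, and plays a flow of cost at most $(1+\varepsilon)\opt$ in every stage.
\item[(b)] Every profile that satisfies (1) has cost at least $(\frac43-\varepsilon)\opt$ in every stage with probability one.
\end{itemize}
\end{theorem}

In case (a) the only punishment is a temporary return to a Wardrop flow. We do not claim property (4) for that profile. The two theorems are proved in Sections~\ref{sec:main} and~\ref{sec:hard}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{The Network}

\paragraph{Blocks.} Let $D=n(n+1)$. We think of the interval $[0,1]$ as a road and call it the \emph{block} of depth $0$, or the \emph{root}. Each block $B$ of depth $d<D$ is cut into $n+1$ pieces of equal length:
$$B=\big[\;J(B)\;\big|\;B_1\;\big|\;B_2\;\big|\;\cdots\;\big|\;B_n\;\big].$$
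The pieces $B_1,\dots,B_n$ are blocks of depth $d+1$, called the \emph{children} of $B$. The piece $J(B)$ is not cut further. There are $n^d$ blocks of depth $d$, each of length $\ell_d=(n+1)^{-d}$.

The pieces $J(B)$ and the blocks of depth $D$ partition the road. We call them \emph{stretches}, number them $1,\dots,q$ from left to right, and let $a_j$ be the length of stretch $j$.

\paragraph{The road.} The graph has junctions $v_0,\dots,v_q$ and vertices $w_1,\dots,w_q$. Stretch $j$ is represented by an edge $v_{j-1}\to w_j$ of cost $a_jx$. It is followed by an edge $w_j\to v_j$ of cost $0$. There is also a backward edge $v_j\to v_{j-1}$ of cost $0$.

\paragraph{Demands.} Let $Y_d=(1+\frac1{2n})^d$ for $d\ge0$, and let $Y_{-1}=0$. There is a \emph{through commodity} of demand $\frac14$. There is also one commodity for each block, which we identify with that block. A block of depth $d$ has demand $r_d$, where
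$$r_0=\frac34,\qquad r_d=Y_d-Y_{d-1}=\frac{Y_{d-1}}{2n}\quad(d\ge1).$$

Suppose that the through commodity drives the whole road and every other commodity drives exactly its own block. Then $J(B)$ has load $Y_d$ when $B$ has depth $d$, and each block of depth $D$ has load $Y_D$. Let $L_d$ be the cost of driving a block of depth $d$ under these loads. We have $L_D=\ell_DY_D$ and $L_d=\ell_{d+1}Y_d+nL_{d+1}$. Since $2nY_{d+1}=(2n+1)Y_d$, backward induction gives
\begin{equation}\label{eq:L}
\ell_dY_d\le L_d\le2\ell_dY_d .
\end{equation}
We define
$$R_d=2r_d\ell_d,\qquad b_d=L_d+R_d-\ell_dY_{d-1}.$$
By \eqref{eq:L}, $b_d>0$.

\paragraph{Sources and sinks.} Every commodity has a private sink with no outgoing edges. The through commodity starts at $v_0$, and its sink is reached from $w_q$ at cost $0$. A block $B$ of depth $d$ starts at the junction at its left end. Its sink has two incoming edges:
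\begin{itemize}
\item An edge of cost $0$ from $w_j$, where $j$ is the last stretch of $B$.
\item An edge of constant cost $b_d$ from $w_{j'}$, where $j'$ is the stretch $J(P)$ of the parent $P$ of $B$. For the root, this edge comes directly from $v_0$.
\end{itemize}
This completes the definition of $H_n$.

A simple path that starts forward from a junction can never use a backward edge. A simple path that starts backward can cross only one stretch, and must then leave the road, since the next junction has already been visited. Therefore the through commodity has one route, and each block $B$ has exactly two. The \emph{main route} crosses the stretches of $B$. The \emph{side route} goes back to $J(P)$, crosses it, and pays $b_d$. The side route of the root only pays $b_0$.

Let $g$ be the flow in which all blocks use their main routes. Under $g$, a main route of depth $d$ costs $L_d$ and the corresponding side route costs $L_d+R_d$. Hence $g$ is a Wardrop flow.

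\subsection{Cooperation Unravels}

A flow is determined by the masses $x_B$ that the blocks send on their side routes. Let $X_B=\sum_{A\supsetneq B}x_A$ be the sum over the proper ancestors of $B$. Let $Z_B$ be the sum of $x_A$ over all children $A$ of the parent of $B$, with $Z_B=0$ for the root.

\begin{proposition}\label{prop:costs}
Let $f$ be any flow and let $B$ be a block of depth $d$. The main and side routes of $B$ cost
\begin{equation}\label{eq:routes}
L_d-\ell_d(X_B+x_B)\qquad\text{and}\qquad L_d+R_d-\ell_dX_B+\ell_dZ_B,
\end{equation}
respectively. In particular, the main route never costs more than $L_d$. Moreover,
\begin{equation}\label{eq:avg}
\bar c_B(f)\ge L_d+\ell_d(x_B-X_B).
\end{equation}
\end{proposition}

\begin{proof}
The cost of the main route of $B$ equals the total length of stretches that all cars cross inside $B$. Start from $g$ and move a mass $x_A$ of some block $A$ to its side route.
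\begin{itemize}
\item If $A\supseteq B$, these cars leave $B$ entirely, so the cost falls by $\ell_dx_A$.
\item If $A\subsetneq B$, they move from $A$ to a stretch of the same length that also lies in $B$, so the cost does not change.
\item Otherwise, neither route of $A$ crosses a stretch of $B$.
\end{itemize}
This gives the first expression. The second holds because the stretch on the side route has length $\ell_d$ and load $Y_{d-1}-X_B+Z_B$. For the root, it equals $b_0$.

Averaging the two expressions and using $Z_B\ge0$ and $R_d=2r_d\ell_d$, we get
$$\bar c_B(f)\ge L_d-\ell_dX_B-\frac{r_d-x_B}{r_d}\,\ell_dx_B+\frac{x_B}{r_d}R_d\ge L_d-\ell_dX_B+\ell_dx_B. \qedhere$$
\end{proof}

\begin{proposition}\label{prop:unravel}
Let $F$ be a random flow such that $\mathbb E[\bar c_B(F)]\le L_d$ for every $d$ and every block $B$ of depth $d$. Then $F=g$ with probability one.
\end{proposition}

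\begin{proof}
By \eqref{eq:avg}, $\mathbb E[x_B]\le\mathbb E[X_B]$ for every block. The root has $X_B=0$. Since all $x_B$ are non-negative, induction on the depth gives $x_B=0$ almost surely for every $B$.
\end{proof}

We can now prove part (b). Fix an individually rational profile. For each planner $i$ and each block $B$, consider the defection in which all of $i$'s cars of commodity $B$ take the main route in every stage, starting at the empty history. By Proposition~\ref{prop:costs}, they pay at most $L_d$ per stage however the planners react, where $d$ is the depth of $B$.

There are finitely many such defections, so there is one $\lambda\in(0,1)$ at which none is profitable. Draw an independent stage $\tau\ge1$ with probability $(1-\lambda)\lambda^{\tau-1}$, and let $F$ be the flow that the profile plays in stage $\tau$. Averaging the individual rationality constraints over the planners gives $\mathbb E[\bar c_B(F)]\le L_d$. By Proposition~\ref{prop:unravel}, $F=g$ almost surely. Every stage is drawn with positive probability, so (b) follows.

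This argument uses very little of the model. It only needs that, for one discount factor, cars weakly prefer the scheme to always driving their main route. It therefore also applies when cars can only defect individually, when planners identify defectors, and when planners commit to a jointly randomized policy. It is also stable. If cars tolerate an average loss of $\eta$ per stage, then $\mathbb E[x_B]\le\mathbb E[X_B]+\eta/\ell_d$. Hence $\mathbb E[x_B]\le2^d\eta/\ell_D$, which tends to $0$ with $\eta$.

\subsection{The Cost of the Wardrop Flow}

We next prove part (a). Let $W$ be the total cost that $g$ incurs on the stretches $J(B)$, and let
$$\kappa=\frac n{n+1}\Big(1+\frac1{2n}\Big)^2=1+\frac1{4n(n+1)}.$$
Then
$$W=\sum_{d=0}^{D-1}n^d\ell_{d+1}Y_d^2=\frac1{n+1}\sum_{d=0}^{D-1}\kappa^d\ge n .$$
The blocks of depth $D$ contribute $n^D\ell_DY_D^2=\kappa^D=1+(\kappa-1)(n+1)W$. Therefore
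\begin{equation}\label{eq:cg}
c(g)=W+1+\frac W{4n}.
\end{equation}

Let $\hat f$ be the flow in which all blocks use their side routes. Write $g_j$ and $\hat f_j$ for the loads on stretch $j$. Evaluating $\hat f$ at the edge costs of $g$, and then correcting for the change in those costs, we get
\begin{equation}\label{eq:identity}
c(\hat f)=c(g)+\sum_{d=0}^Dn^dr_dR_d-\sum_{j=1}^qa_j\hat f_j(g_j-\hat f_j).
\end{equation}
The first sum equals
$$\frac98+\sum_{d=1}^Dn^d\ell_d\frac{Y_{d-1}^2}{2n^2}=\frac98+\frac W{2n}.$$

For the second sum, consider a stretch $j=J(B)$ with $B$ of depth $d$. It has $g_j=Y_d$ and $\hat f_j=\frac14+nr_{d+1}=\frac14+\frac{Y_d}2$. Hence $\hat f_j(g_j-\hat f_j)=\frac{Y_d^2}4-\frac1{16}$. On a block of depth $D$ we have $\hat f_j=\frac14\le g_j$, so its term is non-negative. As the lengths add up to $1$, the second sum is at least $\frac W4-\frac1{16}$.

Substituting into \eqref{eq:identity}, and using \eqref{eq:cg} and $W\ge n$, gives
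\begin{equation}\label{eq:cf}
c(\hat f)\le\frac{3W}4+\frac{3W}{4n}+\frac{35}{16}\le\Big(\frac34+\frac3n\Big)W .
\end{equation}
Since $c(g)\ge W$ and $\opt\le c(\hat f)$, part (a) follows.

\subsection{Stability of the Wardrop Flow}

For part (c), let $S$ be a set of cars of planner $i$. Suppose that $S$ moves a mass $x_B$ of each block $B$ to its side route while all other cars follow $g$. Write $d(B)$ for the depth of $B$. At the edge costs of $g$, the total cost of $S$ rises by $\sum_Bx_BR_{d(B)}$.

The set $S$ can save only on stretches whose load falls. On such a stretch $j$, the cost falls by at most $a_j\sum_{B\supseteq j}x_B$. The load of $S$ there has also fallen, so it is at most $\alpha_ig_j$. The total saving is thus at most $\alpha_i\sum_Bx_BL_{d(B)}$. By \eqref{eq:L},
$$\frac{R_d}{L_d}\ge\frac{r_d}{Y_d}\ge\frac1{2n+1}\ge\alpha_i .$$
So no set of cars of planner $i$, including its whole fleet, can lower its own cost in any stage. Because the profile ignores the history, it satisfies (1), (2) and (4). \qed

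\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

We first give a sufficient condition for sustaining a flow. It adapts the standard device of restarting a finite punishment after each deviation~\cite{FM}.

\begin{proposition}\label{prop:folk}
Let $g$ be a Wardrop flow of an affine network. Let $f$ be a flow with $\bar c_k(f)\le\bar c_k(g)-\Delta$ for every commodity $k$, where $\Delta>0$. Let $\Lambda$ bound the cost of every route that is used in $f$ or in $g$. With $N\ge2\Lambda/\Delta$ equal planners, some profile plays $f$ in every stage and satisfies (1) and (2) with a single $\lambda_0$.
\end{proposition}

\begin{proof}
Let $Q=\lceil2\Lambda/\Delta\rceil$ and $\lambda_0=2^{-1/Q}$. The planners keep a counter in $\{0,\dots,Q\}$, which starts at $0$. The prescribed flow is $f$ when the counter is $0$, and $g$ otherwise. If the observed flow differs from the prescribed one, the counter is set to $Q$. Otherwise it decreases by one, or stays at $0$.

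Each planner routes a $\frac1N$ fraction of the prescribed flow. It places its cars of each commodity on a circle, and assigns arcs to routes after a fresh uniformly random rotation. Thus the expected cost of each car in a future stage is the average cost of its commodity.

A defecting set, or a deviating planner, faces a discounted decision problem with bounded costs. It therefore suffices to check deviations in a single stage. A deviation that leaves the flow unchanged changes neither the total cost of the deviators nor the counter. For any other deviation and $\lambda>\lambda_0$, there are two cases.

If the counter is $0$, each deviating car saves at most $\Lambda$. It then faces $Q$ stages of $g$ instead of $f$, which costs it at least $Q\lambda^Q\Delta\ge\Lambda$.

If the counter is positive, an obedient car of commodity $k$ pays exactly $\bar c_k(g)$. The other planners keep a load of $(1-\frac1N)g_e$ on every edge $e$. Since costs are affine, each route of $k$ costs at least $(1-\frac1N)\bar c_k(g)$. So each deviating car saves at most $\Lambda/N\le\Delta/2$. The next counter value is $Q$ instead of at most $Q-1$, which costs each car at least $\lambda^Q\Delta\ge\Delta/2$.
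\end{proof}

In $H_n$, only the root prevents us from applying this proposition to $\hat f$. Indeed, under $\hat f$ a block of depth $d\ge1$ has $X_B=Y_{d-1}-\frac14$ and $Z_B=\frac12Y_{d-1}$. By \eqref{eq:routes} and $n\ge5$,
\begin{equation}\label{eq:gain}
\bar c_B(\hat f)=L_d-\ell_d\Big(\Big(\frac12-\frac1n\Big)Y_{d-1}-\frac14\Big)\le L_d-\frac{\ell_d}{20}.
\end{equation}
The through commodity pays $L_0-\frac34$, while the root pays $L_0+\frac32$. We attach a gadget that can compensate the root when a formula is satisfiable, but not when it is far from satisfiable.

\subsection{The Reduction}

H\aa stad~\cite{H} proved that, for every $\delta>0$, it is NP-hard to distinguish satisfiable formulas with three distinct literals per clause from those in which no assignment satisfies more than a $\frac78+\delta$ fraction of the clauses. We take $\delta=\frac1{40}$. Given such a formula with $M$ clauses and variables $\xi_1,\dots,\xi_m$, we add $M$ copies of the clause $\xi_1\vee\neg\xi_1$. Let $\theta=40/M$ and $\mu=150$. We extend $H_n$ as follows, where $n$ depends only on $\varepsilon$.

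\paragraph{The chain.} Add vertices $z_0,\dots,z_{m-1}$, and let $z_m=v_0$. Join $z_{i-1}$ to $z_i$ by two internally disjoint directed branches, one for $\xi_i$ and one for $\neg\xi_i$. The branch of a literal has one \emph{literal edge}, of cost $\theta x/\mu$, for each clause that contains the literal. Each branch begins and ends with an edge of cost $0$, and such edges also separate consecutive literal edges. There are $5M$ literal edges.

We also add a \emph{bypass} $z_0\to z_m$ of constant cost $4$, and we move the source of the root to $z_0$. Paths along the chain correspond to truth assignments: the path of an assignment takes the branches of its \emph{false} literals.

\paragraph{The clauses.} Each of the $2M$ clauses is a commodity of demand $\mu$. Its private source is joined to a private vertex by two parallel edges, with costs $8\theta$ and $8\theta x/\mu$. Edges of cost $0$ lead from that vertex to the tails of the clause's literal edges, and from their heads to its private sink.

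Every route of a clause contains one of its own literal edges, and none of them uses the road. The through commodity and the blocks other than the root cannot reach the chain. Hence every flow of the new network induces a flow of $H_n$.

\paragraph{A Wardrop flow.} Define $g'$ as follows. It induces $g$ on $H_n$, and the root takes the bypass. Each clause takes its edge of cost $8\theta x/\mu$, splits evenly among its literal edges, and exits immediately.

Every path along the chain contains a literal edge of each added clause, so it costs at least $M\theta/2=20>4$. The two parallel edges of a clause cost the same, and so do its literal edges. Therefore $g'$ is a Wardrop flow. In it, the root pays $L_0+4$, and each clause pays between $8\theta$ and $9\theta$.

The total cost of $g'$ outside $H_n$ is at most $K:=2M\mu\cdot9\theta+3$, which is an absolute constant. Replacing $g$ by $\hat f$ on $H_n$ and using \eqref{eq:cf} bounds $\opt$ from above. Applying \eqref{eq:rt} to $g'$ bounds it from below. Since $W\ge n$, we get
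\begin{equation}\label{eq:opt}
\frac34W\le\opt\le c(\hat f)+K\le\Big(\frac34+\frac{K+3}n\Big)W .
\end{equation}

\paragraph{Satisfiable formulas.} Fix a satisfying assignment and define $f'$ as follows. It induces $\hat f$ on $H_n$, and the root follows the path of the assignment. Each clause splits evenly between its two parallel edges, crosses the edge of one of its true literals, and exits.

Each clause pays $6\theta+\theta=7\theta$ on average, which is at least $\theta$ less than in $g'$. The root shares no literal edge with a clause, so it pays at most $5M\cdot\frac\theta\mu\cdot\frac34=1$ on the chain. Its cost is thus at most $L_0+\frac52$, compared with $L_0+4$ in $g'$. The through commodity gains $\frac34$, and the other blocks gain by \eqref{eq:gain}.

Proposition~\ref{prop:folk} therefore applies with $\Delta=\min\{\theta,\ell_D/20\}$ and a constant $\Lambda$ that depends only on $n$. The reduction outputs $N=\lceil2\Lambda/\Delta\rceil=O(M)$ planners. The sustained flow costs at most $c(\hat f)+K$. By \eqref{eq:opt}, this is at most $(1+\varepsilon)\opt$ when $n$ is large enough. This is case (a).

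\paragraph{Formulas that are far from satisfiable.} Suppose that every assignment violates at least $M/10$ clauses. Consider any flow and any path along the chain. This path contains all literal edges of each clause that its assignment violates, and the literal edges of a clause carry a total load of at least $\mu$. Hence the path costs at least $\theta M/10=4$. So every car of the root pays at least $4$ before it reaches $v_0$, whatever the flow.

On the other hand, these cars can guarantee a cost of at most $L_0+4$ by taking the bypass and the main route. Given an individually rational profile, draw a random stage as in the proof of Theorem~\ref{thm:main}(b), and let $F$ be the flow induced on $H_n$. The expected cost of the root within $H_n$ is then at most $L_0$. The constraints of the other blocks are unchanged.

By Proposition~\ref{prop:unravel}, the profile induces $g$ in every stage with probability one. Its cost is thus at least $W$. By \eqref{eq:opt}, this is at least $(\frac43-\varepsilon)\opt$ when $n$ is large enough. This is case (b).

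For fixed $\varepsilon$, the network $H_n$ has constant size and rational data, so the reduction runs in polynomial time. \qed

\section{Discussion}

Competition allows planners to make congestion a credible threat~\cite{GKT}. With many origins and destinations, that may not be enough, because the cars that must give way can be beyond the reach of both threats and rewards. For affine costs, this effect can preserve the entire worst-case Price of Anarchy. A better guarantee for all networks therefore needs something outside this model, such as payments, restrictions on access to roads, or cars whose trips change over time.

Our result is a worst-case statement, and the size of $H_n$ is exponential in $n^2\log n$. It does not say how often unraveling occurs in real road networks. The exact cancellation in Proposition~\ref{prop:costs} also depends on affine costs. For polynomials of degree $p$ with non-negative coefficients, the worst-case Price of Anarchy is $\Theta(p/\log p)$~\cite{R03}. Appendix~\ref{app:poly} shows that individual rationality can force a loss of $\Omega(p/\log^2p)$. We leave the following open.

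\begin{question}
Can individual rationality alone force the worst-case Price of Anarchy
\begin{itemize}
\item[(a)] for polynomial costs of degree $p\ge2$?
\item[(b)] for affine costs in acyclic networks?
\item[(c)] for affine costs when all commodities share a destination?
\end{itemize}
\end{question}

\appendix

\section{An Acyclic Version of Theorem~\ref{thm:main}}\label{app:acyclic}

Delete the backward edges of $H_n$. Give each block $B$ with parent $P$ a private source, with edges of cost $0$ to the junctions at the left ends of $B$ and of $J(P)$. The resulting network $H_n'$ is acyclic. Each such block now has a third, \emph{long} route, which enters at $J(P)$ and stays on the road until the end of $B$.

\begin{proposition}
Parts (a) and (c) of Theorem~\ref{thm:main} hold for $H_n'$. For any number of planners and any shares, every profile for $H_n'$ that satisfies (1) and (4) plays $g$ in every stage with probability one.
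\end{proposition}

\begin{proof}
A long route crosses all stretches of the main route and at least one more. Hence $g$ is still a Wardrop flow, and (a) is unchanged. Cars that switch from $g$ to long routes pay more at the edge costs of $g$ and lower no load, so the proof of (c) also applies.

Suppose that, at some history, a planner recommends long routes to a positive mass of cars with positive probability. Let it recommend main routes to these cars instead. No stretch gains load and no car pays more. With positive probability some stretch loses load, and then all cars of the through commodity pay strictly less. Every planner controls some of these cars, which contradicts (4).

Thus, at every history, long routes are almost surely recommended to a null set of cars. The defections in the proof of Theorem~\ref{thm:main}(b) use only main routes, so that proof applies without change.
\end{proof}

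\section{Polynomial Costs}\label{app:poly}

\begin{proposition}
For every integer $p\ge2$, there is an acyclic network with two commodities and polynomial costs of degree at most $p$ in which every individually rational profile plays a Wardrop flow $g$ in every stage with probability one, and
$$c(g)\ge\frac{p}{1+\ln p+\ln^2p}\,\opt .$$
\end{proposition}

\begin{proof}
Let $r=(\ln p)/p$. A commodity of demand $1-r$ must use an edge of cost $x^p$. A commodity of demand $r$ may use either that edge or a private edge of constant cost $1+pr$. The Wardrop flow puts all cars on the shared edge and costs $1$. Moving the second commodity to its private edge shows that
$$\opt\le(1-r)^{p+1}+r(1+pr)\le\frac{1+\ln p+\ln^2p}{p}.$$
Cars of the second commodity can guarantee a cost of at most $1$. If a mass $\delta$ of them takes the private edge, Bernoulli's inequality shows that together they pay
$$(r-\delta)(1-\delta)^p+\delta(1+pr)\ge r+p\delta^2 .$$
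Averaging over a random stage, as in the proof of Theorem~\ref{thm:main}(b), gives $\delta=0$ in every stage with probability one.
\end{proof}

\end{document}
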